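# A SHARP ORDER THRESHOLD FOR POLYNOMIAL-TIME VARIABLE SELECTION OF GAUSSIAN ARMA MODELS UNDER THE EXPONENTIAL TIME HYPOTHESIS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Chan, Ling and Yau (2020) replaced the all-subsets search in ARMA$(p,q)$ models by a Lasso-type procedure, and left open the case of orders that grow with the sample size $n$. We determine how fast the orders can grow for any polynomial-time procedure. We consider Gaussian models with $p+q=o(n/\log n)$ and coefficients of $\ell_1$ norm at most $\rho<1$. The true model is assumed to be separated by $n^{-\eta}$, with $0<\eta<1/4$, from all other subset models that are no larger. If $\binom{p+q}{p}$ is bounded by a power of $n$, the nonzero coefficients can be selected consistently, uniformly over this class, in polynomial time. If $\binom{p+q}{p}$ outgrows every power of $n$, consistent selection remains possible, but under the randomized exponential time hypothesis it is impossible in polynomial time. Thus the threshold for $p=q$ is of order $\log n$, whereas pure AR and pure MA models have no such barrier. The hard examples are identifiable and sparse, and their orders are known. Their information matrices have smallest eigenvalue at least a constant multiple of $1/n$, and this exponent is optimal, up to $3\eta$, when $p+q=n^{o(1)}$.

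*Key words and phrases:* ARMA model, computational lower bound, diverging order, exponential time hypothesis, Lasso, variable selection.

## 1. Introduction

An ARMA$(p,q)$ model has $2^{p+q}$ subset models, and comparing all of them by an information criterion soon becomes impractical. Lasso-type methods are meant to avoid this search. Chen and Chan (2011) applied the adaptive Lasso to ARMA models with fixed maximal orders. Chan, Ling and Yau (2020) penalized the conditional sum of squares and also allowed a unit root. In their Treasury bill example, the Lasso found the best of 4,096 models in about one fiftieth of the time of the full search. At the end of their Section 2, they left open whether such results extend to diverging orders.

For autoregressions the extension is known; see Nardi and Rinaldo (2011) and Basu and Michailidis (2015). For mixed models, Wilms et al. (2023) gave a high-dimensional theory whose target is the representation that minimizes a convex penalty, which need not be the sparsest one. We are not aware of an earlier lower bound on the time needed to select the variables of an ARMA model.

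Such bounds exist for regression; see Natarajan (1995), Zhang, Wainwright and Jordan (2014), Foster, Karloff and Thaler (2015), and Gupte and Vaikuntanathan (2021). They also exist for the related problem of satisfying as many linear equations as possible; see Amaldi and Kann (1995) and Giannopoulos, Knauer and Rote (2009). These reductions write a hard instance into a freely chosen matrix. An ARMA model offers no such matrix, because the data are a single stationary series and every linear map involved is a convolution. The closest convolution problems come from computer algebra. There it is known that the sparsest form of a rational function need not be reduced (Roche (2018, Section 3.4)), and Giesbrecht, Roche and Tilak (2012) studied sparse multiples of polynomials.

This study shows that the boundary of polynomial-time selection is governed by
$$\mathcal B=\binom{p+q}{p}.$$
For Gaussian models with $\ell_1$-bounded coefficients, a separation of $n^{-\eta}$ with $\eta<1/4$, and $p+q=o(n/\log n)$, we give a consistent procedure that runs in time $\mathcal B^4n^{O(1)}$. Under the randomized exponential time hypothesis, we show that no polynomial-time procedure is uniformly consistent once $\log\mathcal B/\log n\to\infty$. To reach this threshold, the reduction must be economical: a satisfiability problem with $V$ variables has to fit into a model with $\log\mathcal B$ of order $V$, whatever the ratio of $p$ to $q$.

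Section 2 states the results, and Section 3 carries them over to models with a unit root. Section 4 describes the algorithm, Section 5 constructs the hard examples, and Section 6 concludes. The proofs are collected in the Appendix.

## 2. Limits of Variable Selection

We observe $y_1,\dots,y_n$ from the stationary solution of
$$y_t=\sum_{i=1}^p\phi_iy_{t-i}+\sum_{i=1}^q\psi_i\varepsilon_{t-i}+\varepsilon_t,\tag{2.1}$$
where the $\varepsilon_t$ are independent $N(0,1)$ variables. Write $\theta=(\phi_1,\dots,\phi_p,\psi_1,\dots,\psi_q)'$, $\phi(z)=1-\sum\phi_iz^i$ and $\psi(z)=1+\sum\psi_iz^i$. The true value is $\theta_0$, with polynomials $\phi_0$ and $\psi_0$. Fix a rational $\rho\in(0,1)$, and let
$$\Theta=\{\theta:\|\theta\|_1\le\rho\}.$$
The models in $\Theta$ are stationary and invertible, with spectral densities uniformly bounded above and below. The orders $p=p_n\le n$ and $q=q_n\le n$ are known, and are computable in time polynomial in $n$.

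Norms of polynomials and series are norms of their coefficient sequences. The letters $c$ and $C$ denote positive constants that depend only on $\rho$. We use the usual identifiability condition.

**Assumption 1.** *The polynomials $\phi_0$ and $\psi_0$ have no common root, and at least one of $\phi_{p0}$ and $\psi_{q0}$ is nonzero.*

Let $\varepsilon_t(\theta)$ be the residual obtained by applying the filter $\phi/\psi$ to $y_t$. The excess prediction error is $D^2(\theta,\theta_0)=E\varepsilon_t^2(\theta)-1$. Because $D=\|(\phi\psi_0-\psi\phi_0)/(\psi\phi_0)\|_2$,
$$\tfrac14\|\phi\psi_0-\psi\phi_0\|_2\le D(\theta,\theta_0)\le(1-\rho)^{-2}\|\phi\psi_0-\psi\phi_0\|_2.\tag{2.2}$$
Let $S(\theta)=\{j:\theta_j\neq0\}$. As in best subset regression (compare Shen, Pan and Zhu (2012)), we measure the signal by the margin
$$\gamma(\theta_0)=\inf\{D(\theta,\theta_0):\ \theta\in\Theta,\ |S(\theta)|\le|S(\theta_0)|,\ S(\theta)\ne S(\theta_0)\}.$$
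Setting one nonzero coordinate of $\theta_0$ to zero and using (2.2) gives
$$|\theta_{j0}|\ge(1-\rho)^2\gamma(\theta_0)/2,\qquad j\in S(\theta_0).\tag{2.3}$$
Let $\mathcal M_n(\gamma)$ be the set of $\theta_0\in\Theta$ that satisfy Assumption 1 and $\gamma(\theta_0)\ge\gamma$.

Let $\Omega=E[\nabla\varepsilon_t(\theta_0)\nabla'\varepsilon_t(\theta_0)]$ be the information matrix, and let $\Omega_1$ be its submatrix indexed by $S(\theta_0)$. For $\vartheta\in\mathbb R^{p+q}$, put $u(z)=-\sum_{i\le p}\vartheta_iz^i$ and $v(z)=\sum_{i\le q}\vartheta_{p+i}z^i$. Then
$$\vartheta'\Omega\vartheta=\|(u\psi_0-v\phi_0)/(\phi_0\psi_0)\|_2^2.\tag{2.4}$$

A *selector* is an algorithm, possibly randomized, that reads the binary expansions of the observations digit by digit and returns a set $\hat S\subset\{1,\dots,p+q\}$. It is *consistent* on a sequence of classes if $P(\hat S\ne S(\theta_0))\to0$ uniformly over them. The first result is unconditional.

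**Theorem 1.** *Let $\eta\in(0,1/4)$ be rational, and suppose that $p+q=o(n/\log n)$.*

*(a) There is a selector that runs in time $\mathcal B^4n^{O(1)}$ and is consistent on $\mathcal M_n(n^{-\eta})$.*

*(b) If $\kappa_nn^{1-2\eta}/\{(p+q)\log^2n\}\to\infty$, there is a polynomial-time selector that is consistent on $\{\theta_0\in\mathcal M_n(n^{-\eta}):\lambda_{\min}(\Omega)\ge\kappa_n\}$.*

If $\mathrm P=\mathrm{NP}$, the selector in (a) can be implemented in polynomial time for all these orders; see Section 4. Hence a converse needs a complexity assumption. We use the randomized exponential time hypothesis (Impagliazzo, Paturi and Zane (2001); Calabro et al. (2008)).

**Assumption 2.** *There is $\mu_0>0$ such that no randomized algorithm decides 3-SAT on $V$ variables, with error probability at most $1/3$, in time $O(2^{\mu_0V})$.*

The lower bounds hold on a smaller class and for a weaker goal. Let $\mathcal H_n(\gamma)$ consist of those $\theta_0\in\mathcal M_n(\gamma)$ in the interior of $\Theta$ for which
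$$\phi_{p0}\psi_{q0}\neq0,\qquad|S(\theta_0)|\le1/\gamma,\qquad\lambda_{\min}(\Omega_1)\ge\gamma,\qquad\lambda_{\min}(\Omega)\ge c_0/n.$$
Here $c_0=c_0(\rho)>0$ is the constant found in the proof of Proposition 1. A selector is *reliable* on a sequence of classes if, for all large $n$ and every $\theta_0$ in the class, each single coordinate is misclassified with probability at most $1/3$. Consistent selectors are reliable.

**Theorem 2.** *Suppose that Assumption 2 holds and $\log\mathcal B/\log n\to\infty$. Then, for every $\eta\in(0,1/4)$, no polynomial-time selector is reliable on $\mathcal H_n(n^{-\eta})$.*

**Corollary 1.** *Suppose that Assumption 2 and the conditions of Theorem 1 hold, and that $\log\mathcal B/\log n$ has a limit in $[0,\infty]$. A polynomial-time selector that is consistent on $\mathcal M_n(n^{-\eta})$ exists if and only if this limit is finite.*

Under the conditions of Theorems 1 and 2, some special cases are as follows.

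| Orders | Polynomial time suffices | Polynomial time does not suffice |
|---|---|---|
| $p=0$ or $q=0$ | always | never |
| $p=q$ | $p=O(\log n)$ | $p/\log n\to\infty$ |
| $q=\lfloor\log^2n\rfloor$ | $p=O(\log n/\log\log n)$ | $p\log\log n/\log n\to\infty$ |
| $q=\lfloor n^\alpha\rfloor$, $0<\alpha<1$ | $p$ bounded | $p\to\infty$ |

Theorem 2 applies to any Lasso-type procedure that runs in polynomial time, whatever its initial estimator, weights and tuning rule. In particular, it covers the iteration in Section 4 of Chan, Ling and Yau (2020), with polynomially many steps and tuning values. An estimator defined as a global minimizer must either fail to be reliable or fail to be computable in polynomial time.

The theorems also show how much information in the full model is needed. Suppose that $p+q=n^{o(1)}$ and $\log\mathcal B/\log n\to\infty$. The restriction $\lambda_{\min}(\Omega)\ge n^{-1+3\eta}$ makes selection easy, and the restriction $\lambda_{\min}(\Omega)\ge c_0/n$ leaves it hard. Here $\eta$ can be arbitrarily small. The adaptive Lasso starts from an accurate estimator of the full model. In this worst-case sense, no fast method can do with much less information than such an estimator requires.

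The next result quantifies the cost beyond the threshold, and gives a version under a weaker hypothesis.

**Theorem 3.** *(a) Suppose that Assumption 2 holds and $p=q\to\infty$, with $p_{n+1}\le2p_n$ and $p_n\le n^{1/200}$ for large $n$. There is $\mu_1>0$ such that no selector with a time bound $T$ satisfying $n\le T\le\exp(\mu_1p/\log^2p)$ is reliable on $\mathcal H_n(p^{-40})$.*

*(b) Suppose that $\min(p,q)\ge n^\alpha$ for some $\alpha>0$, and let $\eta\in(0,1/4)$. If a polynomial-time selector is reliable on $\mathcal H_n(n^{-\eta})$, then $\mathrm{NP}=\mathrm{RP}$.*

On the class in (a), Theorem 1 with $\eta=1/5$ gives consistency in time $2^{O(p)}n^{O(1)}$. Thus the exponent of the all-subsets search can be reduced by at most a factor of order $\log^2p$. Taking $p=\lfloor\log^2n\rfloor$ shows that the difficulty already occurs when the margin is a negative power of $\log n$.

## 3. Extension to Nonstationary ARMA Models

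Suppose now that $y_0=0$ and that the differences $y_t-y_{t-1}$ follow (2.1). This is the unit root model in Section 3 of Chan, Ling and Yau (2020), with $p$ denoting the number of lagged differences. Theorems 1–3 hold without change, even if the selector is told that there is a unit root.

For Theorem 1, difference the data. For Theorems 2 and 3, replace the simulated series in the proof of Proposition 1(b) by its partial sums. This does not increase total variation distances. The partial sums are Gaussian with variance at least one, which is all that the rounding argument uses.

## 4. Algorithm

The selector begins with a long autoregression, as in Hannan and Rissanen (1982). This is fitted by a linear program of the type used by Han, Lu and Liu (2015). The selector then searches a polytope. Its cost is bounded by counting the cells of a hyperplane arrangement, a device also used for subset selection by Del Pia, Dey and Weismantel (2020).

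Put $K=(1+\rho)/(1-\rho)$ and $L=\lfloor n/2\rfloor$. Choose rational numbers $\tau$ and $\beta$ within a factor of two of $n^{-1/2}\log n$ and $n^{-1/4}$, respectively. Round the data to $\lceil2\log_2n\rceil$ binary places, and let
$$\hat f(z)=\sum_{|j|\le L}\hat f_jz^j,\qquad\hat f_{-j}=\hat f_j=\frac1{n-j}\sum_{t=1}^{n-j}y_ty_{t+j}\quad(0\le j\le L).$$

1. Find a polynomial $\hat\pi$ of degree at most $L$ such that $\hat\pi(0)=1$, $\|\hat\pi\|_1\le K$, and the coefficients of $z,\dots,z^{2L}$ in $\hat f\hat\pi$ are at most $2K\tau$ in modulus.

2. Form the polytope $\mathcal P=\{\theta\in\Theta:\|\phi-\hat\pi\psi\|_\infty\le6K^3\tau\}$.

3. Call $\sigma\in\{-1,0,1\}^j$ *feasible* if some $\theta\in\mathcal P$ has, for each $i\le j$, $\theta_i=0$ when $\sigma_i=0$ and $\sigma_i\theta_i\ge\beta$ when $\sigma_i\neq0$. For $j=1,\dots,p+q$, list the feasible patterns by testing the three extensions of each feasible pattern of length $j-1$. Return the support of a feasible pattern of length $p+q$ with the fewest nonzero entries.

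Each test is a linear program. The selector returns the empty set if some $|y_t|$ exceeds $n$, if Step 1 has no solution, or if a list is empty or has more than $\mathcal B^4$ members. Its running time is therefore $\mathcal B^4n^{O(1)}$.

Whether a partial pattern extends to a feasible one with a given number of nonzero entries is a question in NP. This justifies the remark after Theorem 1. For Theorem 1(b), replace Step 3 by taking any $\theta\in\mathcal P$ and returning $\{j:|\theta_j|>(1-\rho)^2n^{-\eta}/4\}$.

## 5. The Hard Examples

From a combinatorial problem we build polynomials $\Phi$ and $\Psi$. Anyone can simulate a series with transfer function $\Psi/\Phi$. However, the sparsest way to write this ratio in $\Theta$ is $(\chi^*\Psi)/(\chi^*\Phi)$, where the common factor $\chi^*$ encodes the solution of the problem. A change of order $n^{-1/2}$ in one coefficient then makes the pair coprime, while barely changing the law of the sample.

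### 5.1. Table systems

Put $\iota=(1-\rho)/8$ and $[m]=\{1,\dots,m\}$. A *table system* has unknowns $\nu_1,\dots,\nu_m\in[N]$, where $N\ge2$. It has a positive integer $H$ and tables
$$X_i:[N]\to H^{-1}\mathbb Z,\qquad|X_i(\nu)-\nu|\le\iota.$$
It also has $k\ge1$ *banks* of equations. A bank consists of $a\in\mathbb Z^m$, a set $I\subset[m]$ and integers $b_i$, and it requires
$$\sum_{j=1}^{m-i+1}a_jX_{i+j-1}(\nu_{i+j-1})=b_i,\qquad i\in I.\tag{5.1}$$
The system has *size at most $W$* if $m$, $N$, $k$, $H$ and all $|a_j|$ and $|b_i|$ are at most the integer $W$.

Put $\xi=W^{-4}$ and $Y_i(\nu)=X_i(\nu)+(-1)^iW^2$. We rewrite (5.1) with $Y$ in place of $X$, and keep the name $b_i$ for the new right-hand sides. These are integers of modulus at most $2W^4$. We add $N+1$ *auxiliary banks*, all with $I=[m]$:

- the *zero bank*, with $a=0$ and $b_i=0$;
- for each $\nu\in[N]$, the *table bank* with $a=(1,0,\dots,0)$ and $b_i=Y_i(\nu)$.

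The auxiliary banks are used only in the construction and are not constraints of the system.

### 5.2. The model

Assume that $p\le q$. If $p>q$, exchange the roles of the AR and MA polynomials throughout. The norm $\|\phi\psi_0-\psi\phi_0\|_2$ and formula (2.4) are symmetric under this exchange.

To each bank attach the word of length $3m$
$$(1+\xi A_m,\dots,1+\xi A_1,\ \underbrace{1,\dots,1}_{m},\ e_1,\dots,e_m),$$
where $A_j=a_1+\dots+a_j$, $e_i=-\xi^2b_i$ for $i\in I$, and $e_i=1$ for $i\notin I$. The positions of the $e_i$ with $i\in I$ are called *test positions*.

Let $d=2m$. Form $(g_1,\dots,g_\ell)$ by concatenating 20 copies of each auxiliary word, one copy of the word of each of the $k$ banks, and $d$ ones. Thus $\ell=3m(20N+20+k)+2m\le CW^2$. Define
$$\Phi(z)=1+\xi z^{p-d},\qquad\Psi(z)=1+\xi\sum_{t=1}^\ell g_tz^{d+t}+\omega z^{q-d},\qquad\omega=\rho/2.\tag{5.2}$$
We require
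$$5m\le\min(p,q),\qquad100m(N+k)\le\max(p,q)\le n,\qquad W^{80}\le n.\tag{5.3}$$
In particular, $p-d>d$ and $q-d>2d+\ell$.

Suppose that the system has exactly one solution, $(\nu_1^*,\dots,\nu_m^*)$. Set
$$U_0^*=1,\qquad U_i^*=0,\quad U^*_{m+i}=\xi Y_i(\nu_i^*)\quad(i\in[m]),\qquad U^*_{d+1}=0,$$
and let $\chi^*(z)=\sum_{j=0}^d(U_j^*-U_{j+1}^*)z^j$. Then $\chi^*(0)=\chi^*(1)=1$ and $\|\chi^*-1\|_1\le4/W$. The hard model $\theta_0$ is given by
$$\phi_0=\chi^*\Phi+\delta z^p,\qquad\psi_0=\chi^*\Psi,\qquad\delta=c_1n^{-1/2},\tag{5.4}$$
where $c_1=c_1(\rho)\in(0,1]$ is chosen in the proof.

**Proposition 1.** *Let $W$ exceed a constant that depends only on $\rho$. Suppose that a table system of size at most $W$ has exactly one solution, and that (5.3) holds.*

*(a) The model (5.4) belongs to $\mathcal H_n(W^{-40})$.*

*(b) Suppose that a selector has a time bound $T\ge n$ and, under (5.4), misclassifies each coordinate with probability at most $1/3$. Then it can be used to find the solution of the system, with probability at least $2/3$, in time $T^{O(1)}$.*

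## 6. Conclusion

For the Gaussian classes of Section 2, and under the randomized exponential time hypothesis, polynomial-time selection reaches exactly the orders for which $\binom{p+q}{p}$ is polynomial in $n$. A uniform Lasso theory beyond this range needs a further condition, such as the eigenvalue bound in Theorem 1(b). The lower bounds are worst-case statements about models that change with $n$, so they do not conflict with results for fixed orders. We do not know whether the factor $\log^2p$ in Theorem 3(a) can be removed.

## A. Appendix: Proofs

**Proof of Theorem 1.** Let $h=\psi_0/\phi_0$, $\pi=\phi_0/\psi_0$ and $f(z)=h(z)h(1/z)$. The coefficients $f_j$ are the autocovariances. We have $\|h\|_1\le K$ and $\|\pi\|_1\le K$.

The expansion $h=\psi_0\sum_i(1-\phi_0)^i$ shows that the coefficients of $h$ beyond lag $J\max(p,q)$ have $\ell_1$ norm at most $K\rho^J$. The same holds for $\pi$. Since $p+q=o(n/\log n)$, both tails beyond lag $L$ are at most $n^{-2}$ for large $n$. Hence $|f_j|\le Kn^{-2}$ for $|j|>L$.

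Before rounding, $\hat f_j$ is unbiased for $f_j$ when $|j|\le L$. It is a quadratic form in $n$ independent standard normal variables, whose matrix has operator norm at most $C/n$. The Hanson–Wright inequality (Rudelson and Vershynin (2013)) gives
$$P(|\hat f_j-f_j|>\tau/2)\le2\exp(-cn\tau^2).$$
When $\max|y_t|\le\log n$, rounding changes $\hat f_j$ by $o(\tau)$. Therefore, with probability tending to one uniformly on $\Theta$, we have $\max|y_t|\le\log n$ and $\|\hat f-f\|_\infty\le\tau$. We work on this event.

The series $f\pi=h(1/z)$ has no positive powers of $z$. Hence the truncation of $\pi$ at lag $L$ is feasible in Step 1. Moreover, for any solution $\hat\pi$, the coefficients of positive powers in $f(\hat\pi-\pi)$ are at most $3K\tau$ in modulus. Now
$$h(\hat\pi-\pi)=\pi(1/z)f(\hat\pi-\pi).$$
The left-hand side has only positive powers. On the right, the nonpositive powers of $f(\hat\pi-\pi)$ contribute nothing to these. Thus $\|h(\hat\pi-\pi)\|_\infty\le3K^2\tau$, and so $\|\hat\pi-\pi\|_\infty\le3K^3\tau$.

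It follows that $\theta_0\in\mathcal P$, and that every $\theta\in\mathcal P$ satisfies $\|\phi-\pi\psi\|_\infty\le C\tau$. Multiplying by $h$ and by $\psi_0$ gives
$$\|\phi-\pi\psi\|_\infty+\|h\phi-\psi\|_\infty+\|\phi\psi_0-\psi\phi_0\|_\infty\le C\tau,\qquad\theta\in\mathcal P.\tag{A.1}$$

(a) We first bound the lists. Let $r=\min(p,q)$. By (A.1), every $\theta\in\mathcal P$ lies within $C\tau<\beta/2$, in the maximum norm, of a point $\bar\theta(x)$, where $\bar\theta$ is a fixed affine map on $\mathbb R^r$. If $p\le q$, then $x$ is the AR part of $\theta$, and the MA part of $\bar\theta(x)$ is read from $h\phi$. Otherwise, $x$ is the MA part, and the AR part is read from $\pi\psi$.

A feasible pattern of length $j$ is therefore determined by the signs of the $2j$ affine functions $\bar\theta_i(x)\pm\beta/2$, $i\le j$, at a point where none of them vanishes. For $r\ge1$, the standard bound on the cells of a hyperplane arrangement shows that the number of such sign vectors is at most
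$$\sum_{i=0}^r\binom{2(p+q)}i\le\Big\{\frac{2e(p+q)}r\Big\}^r\le\Big(\frac{p+q}r\Big)^{4r}\le\mathcal B^4.$$
For $r=0$ there is at most one. Thus no list is too long.

By (2.3) and $\eta<1/4$, the sign pattern of $\theta_0$ is feasible for large $n$. Hence the output is $S(\theta)$ for some $\theta\in\mathcal P$ with $|S(\theta)|\le|S(\theta_0)|$. Since $\|\phi\psi_0-\psi\phi_0\|_1\le8$, (2.2) and (A.1) give $D^2(\theta,\theta_0)\le C\tau<n^{-2\eta}$. By the definition of the margin, $S(\theta)=S(\theta_0)$.

(b) The polynomial $\phi\psi_0-\psi\phi_0$ has at most $p+q$ nonzero coefficients. Apply (2.4) with $\vartheta=\theta-\theta_0$, and use (A.1). This gives $\kappa_n\|\theta-\theta_0\|_2^2\le C(p+q)\tau^2$ on $\mathcal P$. Thus $\|\theta-\theta_0\|_2=o(n^{-\eta})$, and (2.3) shows that thresholding returns $S(\theta_0)$. This completes the proof.

Lemmas 1 and 2 use the setting of Proposition 1, with $p\le q$ and $W$ large. Call a real polynomial $\chi$ *admissible* if $\deg\chi\le d$, $\chi(0)=1$ and $\|\chi-1\|_1\le\rho$. Put $\tilde\chi=\chi/\chi(1)$. The *entries* of $\chi$ are the coefficients of $\tilde\chi\Phi$ at lags $1,\dots,p$ and of $\tilde\chi\Psi$ at lags $1,\dots,q$. An entry is *small* if its modulus is at most $\xi^5$. Let $Z^*$ be the set of positions at which the entries of $\chi^*$ vanish.

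**Lemma 1.** *(a) Outside $Z^*$, the entries of $\chi^*$ have modulus at least $\xi^4$. The set $Z^*$ determines the solution of the system.*

*(b) If an admissible $\chi$ has at least $|Z^*|$ small entries, then these occupy exactly the positions $Z^*$, and $\|\chi-\chi^*\|_1\le CW^2\xi^3$.*

**Proof.** Let $U_j=\sum_{s\ge j}\tilde\chi_s$, so that $U_0=1$ and $\tilde\chi_j=U_j-U_{j+1}$. We have $\tilde\chi_0\ge1/2$ and $\sum_{s\ge1}|\tilde\chi_s|\le\rho\tilde\chi_0$. Also, $(1-2\iota)-\rho(1+2\iota)\ge4\iota$. This gives the following fact, for any $M>0$.

$(*)$ If $|x_0|\ge(1-2\iota)M$ and $|x_s|\le(1+2\iota)M$ for $s\ge1$, then $\sum_s\tilde\chi_sx_s$ has the sign of $x_0$ and has modulus at least $2\iota M$.

Since $p-d>d$ and $q-d>2d+\ell$, the entries fall into four kinds.

*Null entries* vanish for every $\chi$.

*Outer entries* come from the four monomials $1$, $\xi z^{p-d}$, $1$ and $\omega z^{q-d}$ in (5.2), and from the end of $g$. They are four copies of the coefficients $\tilde\chi_j$, multiplied by $1$, $\xi$, $1$ and $\omega$, together with $\xi U_1,\dots,\xi U_d$ at lags $d+\ell+1,\dots,2d+\ell$.

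*Protected entries* are $\xi\sum_s\tilde\chi_sg_{t-s}$, where $t\in[\ell]$ is not a test position and $g_t=0$ for $t\le0$. Here $|g_t-1|\le W^{-2}$, and all terms of $g$ have modulus at most $1+W^{-2}$. By $(*)$, these entries are at least $2\iota\xi$, so they are never small.

*Tests* are the same sums at test positions. For test $i$ of a bank, the sum involves only the word of that bank. Summation by parts shows that it equals
$$\xi\Big\{\sum_{s<i}\tilde\chi_se_{i-s}+U_i+\xi\sum_{j=1}^{m-i+1}a_jU_{m+i+j-1}\Big\}.\tag{A.2}$$

(a) For $\chi^*$ we have $U_j=U_j^*$, $\tilde\chi_0=1$, and $\tilde\chi_s=0$ for $1\le s<m$. Hence (A.2) becomes
$$\xi^3\Big\{\sum_ja_jY_{i+j-1}(\nu^*_{i+j-1})-b_i\Big\}.$$
All tests of the $k$ banks and of the zero bank vanish. Test $i$ of table bank $\nu$ vanishes if $\nu=\nu_i^*$, and has modulus at least $\xi^3/2$ otherwise. Thus $Z^*$ determines the solution.

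The numbers $U^*_{m+i}$ alternate in sign and have modulus at least $\xi$. Hence the outer entries outside $Z^*$ are the multiples of $\tilde\chi_0$, of $\tilde\chi_m,\dots,\tilde\chi_d$, and of $U_{m+1},\dots,U_d$. At $\chi^*$ they all have modulus at least $\xi^2$. This proves (a).

(b) The difference between test $i$ of two table banks $\nu\ne\nu'$ is
$$\xi^3\sum_{s<i}\tilde\chi_s\{X_{i-s}(\nu')-X_{i-s}(\nu)\}.$$
By $(*)$ with $M=|\nu-\nu'|$, its modulus is at least $2\iota\xi^3>2\xi^5$. So, for each $i$, at most one table bank has a small $i$th test.

Call $i\in[m]$ *good* if such a table bank exists, say $\nu_i$, and test $i$ of the zero bank is also small. Counting copies, a good index has 40 small auxiliary tests, and a bad index has at most 20. The set $Z^*$ contains 40 for each index.

For a good index, (A.2) gives
$$|U_i|\le\xi^4,\qquad\Big|U_{m+i}-\xi\sum_{s<i}\tilde\chi_sY_{i-s}(\nu_i)\Big|\le2\xi^3.$$
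Applying $(*)$ with $M=W^2$ yields $(-1)^iU_{m+i}\ge\xi$.

Consider the outer entries outside $Z^*$. The multiples of $\tilde\chi_0$ are never small. Say that one of the others *involves* $i$ if it contains $U_i$ or $U_{m+i}$. If all the indices that it involves are good, its modulus is at least $\xi^2/2$, by the bounds just proved. Each index is involved in at most $4\cdot3+1=13$ of these entries.

Let $n_b$ be the number of bad indices. All null entries and all tests of the $k$ banks belong to $Z^*$. Therefore the number of small entries is at most
$$|Z^*|-20n_b+13n_b.$$
The hypothesis forces $n_b=0$ and equality in this count. In particular, all tests of the $k$ banks are small, and the small outer entries are exactly those in $Z^*$.

Now $|U_j|\le\xi^4$ for all $j\in[m]$, so $|\tilde\chi_0-1|+\sum_{1\le s<m}|\tilde\chi_s|\le2m\xi^4$. Since $|e_i|\le1$, (A.2) shows that every small test satisfies
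$$\Big|\xi^{-1}\sum_ja_jU_{m+i+j-1}-b_i\Big|\le4W\xi^2.\tag{A.3}$$
For the table banks, this reads $|\xi^{-1}U_{m+i}-Y_i(\nu_i)|\le4W\xi^2$. Substituting into (A.3) for the $k$ banks, we obtain
$$\Big|\sum_ja_jY_{i+j-1}(\nu_{i+j-1})-b_i\Big|\le4W\xi^2(1+W^2)<1/W.$$
The left-hand side is a multiple of $1/H$, and $H\le W$, so it is zero. By uniqueness, $\nu_i=\nu_i^*$ for all $i$. Hence the small entries occupy exactly $Z^*$.

Finally, $|U_j-U_j^*|\le4W\xi^3$ for all $j$, and $\chi=\tilde\chi/\tilde\chi_0$. This gives the bound on $\|\chi-\chi^*\|_1$ and completes the proof.

**Lemma 2.** *Let $u$ and $v$ be real polynomials of degrees at most $p$ and $q$, and let $x$ be the part of $u$ of degree at most $d$. Then*
$$\|u-x\Phi\|_2+\|v-x\Psi\|_2\le C\|u\Psi-v\Phi\|_2.$$

**Proof.** Put $u_1=u-x\Phi$ and $v_1=v-x\Psi$. Then $u\Psi-v\Phi=u_1\Psi-v_1\Phi$. Both $u_1$ and $v_1$ have degree at most $q$, and $u_1$ has no term of degree at most $d$.

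Let $Q_0=u_1(1+\omega z^{q-d})-v_1$. Its part of degree above $q$ is $\omega z^{q-d}u_1$. Hence $\omega\|u_1\|_2\le\|Q_0\|_2$ and $\|v_1\|_2\le\|Q_0\|_2+2\|u_1\|_2$. By (5.2),
$$\|u_1\Psi-v_1\Phi-Q_0\|_2\le CW^{-2}(\|u_1\|_2+\|v_1\|_2).$$
For large $W$, this term can be absorbed. This completes the proof.

**Proof of Proposition 1.** (a) We have $\|\theta_0\|_1\le\omega+C/W\le3\rho/4$. By (5.3), $\delta\le W^{-40}\le\xi^6$. The coefficients of $\chi^*\Phi$ at lag $p$ and of $\chi^*\Psi$ at lag $q$ have modulus at least $\xi^2$. Thus both orders are exact, and the zero coordinates of $\theta_0$ are the positions $Z^*$. Also, $|S(\theta_0)|\le CW^2$.

*The margin.* Suppose that
$$\theta\in\Theta,\qquad|S(\theta)|\le|S(\theta_0)|,\qquad\|\phi\psi_0-\psi\phi_0\|_2\le4\xi^6.\tag{A.4}$$
Since $\phi\psi_0-\psi\phi_0=\chi^*(\phi\Psi-\psi\Phi)-\delta z^p\psi$, we have $\|\phi\Psi-\psi\Phi\|_2\le C\xi^6$. Let $\chi$ be the part of $\phi$ of degree at most $d$. It is admissible, and Lemma 2 gives
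$$\|\phi-\chi\Phi\|_2+\|\psi-\chi\Psi\|_2\le C\xi^6.$$
Because $\chi(1)\ge1-\rho$, each zero coordinate of $\theta$ gives a small entry of $\chi$. There are at least $|Z^*|$ such coordinates. By Lemma 1(b),
$$S(\theta)=S(\theta_0),\qquad\|\theta-\theta_0\|_2\le CW^2\xi^3<\xi^2.\tag{A.5}$$
In view of (2.2), $\gamma(\theta_0)\ge\xi^6=W^{-24}$.

*The information of the true submodel.* Let $\vartheta$ be a unit vector supported on $S(\theta_0)$, with polynomials $u$ and $v$ as in (2.4). The point $\theta=\theta_0+\xi^2\vartheta$ belongs to $\Theta$ and violates (A.5). It must therefore violate the last condition in (A.4), which means that $\|u\psi_0-v\phi_0\|_2>4\xi^4$. By (2.4), $\lambda_{\min}(\Omega_1)\ge\xi^8=W^{-32}$.

*The information of the full model.* Let $\vartheta$ be any unit vector, and define $x$ and $v_1$ as in Lemma 2 and its proof. Note that $x(0)=0$. Put
$$Q=u\Psi-v\Phi,\qquad R=u\psi_0-v\phi_0=\chi^*Q-\delta z^pv.$$
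This identity and Lemma 2 give
$$\|Q\|_2\le2(\|R\|_2+\delta),\qquad1\le C(\|x\|_2+\|Q\|_2).\tag{A.6}$$

Since $\deg Q\le p+q-d$, the polynomial $R$ agrees with $(\chi^*-1)Q-\delta z^pv$ above that degree. Above degree $q-d$, the polynomial $v=x\Psi+v_1$ agrees with $\omega z^{q-d}x+v_1$. Hence
$$\delta\omega\|x\|_2\le\|R\|_2+4W^{-1}\|Q\|_2+\delta\|v_1\|_2\le\|R\|_2+CW^{-1}\|Q\|_2.$$
Combining this with (A.6) and $\delta\le1/W$, we get $\delta\le C\|R\|_2+C\delta/W$. Thus $\|R\|_2\ge c\delta$, and (2.4) gives $\lambda_{\min}(\Omega)\ge c_0/n$ for some $c_0=c_0(\rho)>0$.

If $\phi_0$ and $\psi_0$ had a nonconstant real common factor $\zeta$, then $u=z\phi_0/\zeta$ and $v=z\psi_0/\zeta$ would give a null vector of $\Omega$. So Assumption 1 holds, and (a) is proved.

(b) Let $\theta^*$ be given by (5.4) with $\delta=0$. Its transfer function is $\Psi/\Phi$, which is computed from the system without knowing its solution.

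Let $\Sigma_0$ and $\Sigma^*$ be the covariance matrices of the sample under $\theta_0$ and $\theta^*$. Their eigenvalues lie in $[K^{-2},K^2]$. The two autocovariance sequences differ by at most $C\delta$ in $\ell_2$ norm. The Kullback–Leibler divergence between the two laws is therefore at most
$$C\|\Sigma_0-\Sigma^*\|_F^2\le Cn\delta^2=Cc_1^2.$$
By Pinsker's inequality, we can fix $c_1$ so that their total variation distance is at most $1/20$.

The selector reads at most $T$ digits of each observation. Truncate the moving average expansion of $\Psi/\Phi$ at lag $CnT$, and generate the innovations to $CT$ binary places. In time $T^{O(1)}$, this approximates a sample from $\theta^*$ to within $2^{-2T}$, with probability tending to one. Each observation is Gaussian with variance at least one. So the probability that some observation lies within $2^{-2T}$ of the grid $2^{-T}\mathbb Z$ is $O(n2^{-T})$. Hence, for large $n$, the required digits can be simulated with total variation error at most $1/20$.

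On a simulated sample, each coordinate is misclassified with probability at most $1/3+1/10<1/2$. Majority votes over $C\log n$ independent samples recover $S(\theta_0)$, and hence $Z^*$, with probability at least $2/3$. By Lemma 1(a), the solution can be read from the table tests. This completes the proof.

It remains to produce hard table systems. A *Boolean system* has unknowns $x_1,\dots,x_V\in\{0,1\}$, where $V$ is a multiple of five, and at most $V$ equations. These are
$$x_{5j-4}+x_{5j-3}+x_{5j-2}-x_{5j-1}-2x_{5j}=1,\qquad j=1,\dots,V/5,\tag{A.7}$$
together with *links* of the form $x_i-x_j=0$ or $x_i+x_j=1$. Each unknown is in at most two links.

**Lemma 3.** *Under Assumption 2, there is $\mu>0$ such that no randomized algorithm solves every uniquely solvable Boolean system, with probability at least $2/3$, in time $O(2^{\mu V})$. If this can be done in polynomial time, then $\mathrm{NP}=\mathrm{RP}$.*

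**Proof.** Given a 3-CNF formula, use five unknowns for each clause, the first three being the values of its literals. Equation (A.7) then determines the other two if the clause is true, and has no solution if it is false. Link successive occurrences of each variable. Solutions of the system correspond bijectively to satisfying assignments of the variables that occur.

Valiant and Vazirani (1986) showed that $\mathrm{NP}=\mathrm{RP}$ if satisfiability can be decided in randomized polynomial time under the promise of at most one solution. The usual reduction to 3-CNF preserves the number of solutions. This gives the second claim.

For the first claim we use two results.

- Calabro et al. (2008): if 3-SAT on $V_0$ variables, with the promise of at most one solution, can be decided in randomized time $O(2^{\epsilon V_0})$ for every $\epsilon>0$, then so can 3-SAT.
- Impagliazzo, Paturi and Zane (2001): for each $\epsilon>0$, a 3-CNF formula can be written, in time $2^{\epsilon V_0}V_0^{O(1)}$, as a disjunction of at most $2^{\epsilon V_0}$ 3-CNF formulas on the same variables, each with at most $C_\epsilon V_0$ clauses.

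If the original formula has at most one solution, so does each formula in the disjunction. Convert each to a Boolean system, run the supposed algorithm with $\mu=\epsilon/(5C_\epsilon)$ and a time limit, and check its output. The total time is $2^{2\epsilon V_0}V_0^{O(1)}$. If such an algorithm existed for every $\mu>0$, Assumption 2 would fail. This completes the proof.

The next lemma starts from the familiar subset-sum device of packing many equations into one. The additional work is to replace $w$ Boolean unknowns by a single unknown while keeping the tables close to the identity.

**Lemma 4.** *Let $k\ge1$ and $1\le w\le V/k^3$ be integers. A Boolean system can be converted, in time $2^{O(V/k)}V^{O(1)}$, into a table system with $k$ banks, $N=2^w$, $m\le8V/w$, and size at most $CV2^{CV/k}$. The solutions correspond bijectively.*

**Proof.** Split the equations into $k$ classes of at most $2V/k$ each. The *type* of an unknown is the set of classes in which it occurs, and it has one, two or three elements. There are at most $k^3$ types, and at most $k^2$ of them contain a given class.

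Divide the unknowns of each type into groups of $w$. Complete the last group with new unknowns, each subject to an equation $x=0$ placed in a class of that type. There are at most $V/w+k^3\le2V/w$ groups, and each class now has at most $3V/k$ equations. Let $J_l$ be the set of groups whose type contains class $l$. Then
$$|J_l|\le\frac{10V}{kw}+k^2\le\frac{11V}{kw}.$$
Encode the values in group $j$ by $\nu_j\in[N]$.

The two sides of any equation differ by at most four. Multiply the equations of class $l$ by distinct successive powers of eight, and add them. The class is then equivalent to one equation,
$$\sum_{j\in J_l}F_{lj}(\nu_j)=b_l.\tag{A.8}$$
The functions $F_{lj}$ are integer-valued, and $|b_l|+\sum_j\max|F_{lj}|\le F$ for an integer $F\le2^{CV/k}$.

For each $j\in J_l$, introduce a new unknown $\nu_{lj}\in[N]$. The total number of unknowns is at most $8V/w$. Put $G_{lj}=2FN^i$ if $j$ is the $i$th element of $J_l$, and let
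$$H=\Big\lceil\iota^{-1}\Big(F+N\max_l\sum_{j\in J_l}G_{lj}\Big)\Big\rceil\le C2^{CV/k}.$$
Use the tables
$$X_j(\nu)=\nu,\qquad X_{lj}(\nu)=\nu+\{G_{lj}\nu+F_{lj}(\nu)\}/H,$$
which are within $\iota$ of the identity. Bank $l$ has $I=\{1\}$ and consists of the single equation
$$\sum_{j\in J_l}\{HX_{lj}(\nu_{lj})-(H+G_{lj})X_j(\nu_j)\}=b_l.$$

With $\Delta_j=\nu_{lj}-\nu_j$, this equation is
$$H\sum_j\Delta_j+\sum_jG_{lj}\Delta_j+\Big\{\sum_jF_{lj}(\nu_{lj})-b_l\Big\}=0.$$
The last two terms together have modulus less than $H$, so the first vanishes. The second is a multiple of $2F$ and the third has modulus at most $F$, so both vanish. Since $|\Delta_j|<N$, the equation $\sum_jG_{lj}\Delta_j=0$ forces every $\Delta_j=0$. Thus bank $l$ holds if and only if $\nu_{lj}=\nu_j$ for all $j\in J_l$ and (A.8) holds. This completes the proof.

**Proof of Theorem 2.** Suppose that a reliable selector has time bound $n^\alpha$, with $\alpha\ge1$. Fix a large integer $k$, and consider a uniquely solvable Boolean system with $V\to\infty$.

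There is a constant $C_2$, not depending on $k$, such that the size in Lemma 4 is at most $W=2^{\lceil C_2V/k\rceil}$ for large $V$. Take $n=W^{\lceil80/\eta\rceil}$. Then $n\ge W^{80}$ and $\mathcal H_n(W^{-40})\subset\mathcal H_n(n^{-\eta})$. For fixed $k$ and $\eta$, $\log n$ is of order $V$.

Let $r=\min(p,q)$ and $\bar r=\max(p,q)$ at this $n$. Since $\log\mathcal B\le r\log(6\bar r/r)$, the hypothesis gives
$$r\log(6\bar r/r)/V\to\infty.$$
Because $\bar r\le n$, it also gives $r\to\infty$. Apply Lemma 4 with
$$w=\min\big\{\lfloor V/k^3\rfloor,\ \max(1,\lfloor\log_2(\bar r/r)\rfloor)\big\}.$$
If the first term attains the minimum, then $m\le16k^3$. Otherwise, $m\le CV/\log(6\bar r/r)$. In either case, $m/r\to0$. Moreover, $N\le2\bar r/r$, so
$$m(N+k)\le(m/r)(2\bar r+kr)=o(\bar r).$$
Hence (5.3) holds for large $V$.

By Proposition 1, the Boolean system is solved, with probability at least $2/3$, in time $n^{O(\alpha)}=2^{O(\alpha V/(k\eta))}$. The implied constants do not depend on $k$. For large $k$, this contradicts Lemma 3. This completes the proof.

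Corollary 1 follows from Theorems 1(a) and 2.

**Proof of Theorem 3.** We convert a Boolean system into a table system with
$$N=2,\qquad X_i(\nu)=\nu,\qquad m=O(V\log V),\qquad k=O(\log V),\tag{A.9}$$
and bounded coefficients. Writing $\nu=x+1$ changes only the right-hand sides, so we describe the system with $0$–$1$ unknowns.

Let $V'$ be the least power of two that is at least $3V$. We use the Beneš network (Waksman (1968)). Every permutation of $\{0,\dots,V'-1\}$ is a product of $2\log_2V'-1$ permutations, each of which only exchanges indices that differ in one fixed binary digit. The factors can be found in polynomial time.

Take $2\log_2V'$ rows of $V'$ unknowns, stored one after another. In the first row, give each original unknown three consecutive slots, constrained to be equal. Set the other slots to zero. In the last row, give each original equation a run of consecutive slots, one for each of its unknowns, and impose the equation there. These constraints need a bounded number of banks.

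Each original unknown occurs in at most three equations. Hence some permutation sends a copy of the correct unknown to each slot used in the last row. Factor it as above, and require each row to be the image of the preceding row under the corresponding factor. Each such requirement equates two unknowns at distance $V'$ or $V'\pm2^j$, with $2^j<V'$. One bank suffices for each distance. This proves (A.9), and the solutions correspond bijectively.

There is therefore a constant $C_3$ such that the size of the system and $100m(N+k)$ are both at most $W_V=\lceil C_3V\log^2V\rceil$.

(a) Given a large $V$, take the least $n$ with $p_n\ge W_V$. Then $p_n\le2W_V$, so $p/\log^2p=O(V)$. With $W=p$, condition (5.3) holds. By Proposition 1, a reliable selector with $n\le T\le\exp(\mu_1p/\log^2p)$ solves uniquely solvable Boolean systems in time $2^{O(\mu_1V)}$. For small $\mu_1$, this contradicts Lemma 3.

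(b) Take $W=W_V$ and $n=W^J$, where $J$ is an integer with $J\ge\max(1/\alpha,80/\eta)$. Then (5.3) holds, and $\mathcal H_n(W^{-40})\subset\mathcal H_n(n^{-\eta})$. Proposition 1 solves uniquely solvable Boolean systems in randomized polynomial time, and Lemma 3 gives $\mathrm{NP}=\mathrm{RP}$. This completes the proof.
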